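# Optimal competitive ratios for bidding with inventory management constraints under a base load

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the competitive bidding strategies of Lee et al. can be improved when demand or supply never falls below a known floor. The storage holds $n$ times the floor, for an integer $n$, and has no rate limits. Prices vary by a factor of at most $\theta$, and the horizon is unknown. We find the exact optimal competitive ratios $\alpha_n$ for cost minimization and $\beta_n$ for profit maximization when the current price is known. These ratios allow no additive constant. The supplier starts empty, while the customer starts full and pays the highest price for any final shortfall. Both ratios are strictly smaller than the optimal ratios without a floor. When $m$ bids must be submitted before the price is revealed, the best deterministic ratio is larger by $\Theta(1/m^2)$ for fixed $n$ and $\theta$. On the supply side, this lower bound assumes $n\ge2$ and $\theta>n/(n-1)$. Finally, $\alpha_n=\sqrt{\lambda_n\theta}+O(1)$ uniformly in $n$, where $\lambda_n$ is given by Laguerre polynomials, and this estimate remains optimal if additive constants are allowed.

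**Keywords:** Online bidding strategy design; Inventory management; Base load; Lower bounds

## 1. Introduction

We consider a market participant that owns a storage system. In the cost minimization problem, CostMin, it buys an asset to cover a demand that arrives online. In the profit maximization problem, ProfitMax, it sells a supply that arrives online. In each slot it submits at most $m$ bids, and only then learns the clearing price.

Lee, Zhou, Yang, Hajiesmaili and Sitaraman [1] proposed the strategies DEMBID and SUPBID for these problems, with competitive ratios

$$\alpha(\theta/\alpha)^{1/(m-1)}\qquad\text{and}\qquad(1+\ln\theta)\,\theta^{1/(m-1)}.\tag{1}$$

Here $\theta$ is the ratio of the highest to the lowest price, and $\alpha\sim\sqrt{\theta/2}$ solves $\alpha\ln\frac{\theta-1}{\theta-\theta/\alpha}=1$. The limits $\alpha$ and $1+\ln\theta$ are the optimal ratios with a known current price [2,3].

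These limits come from inputs in which the price changes arbitrarily often while no demand or supply arrives. Data centers, the case study of [1], do not produce such inputs, because they draw a base load in every slot. Moreover, the empirical ratios in [1] grow with the number of slots that the storage can cover, while this parameter does not appear in (1). We ask for the best possible ratios as a function of it.

With a floor on the demand or supply, every unit of the asset must be traded within $n+1$ slots. One can treat each unit as a separate one-way trading problem of bounded duration [4]. For ProfitMax this gives $1+n(1-\theta^{-1/n})$, which is not optimal in general. The trading windows overlap, and the adversary cannot make them all worst-case at once. The main challenge is to measure this effect exactly, over all price sequences and all volumes above the floor.

Earlier work does not settle this question. The storage models in [2,5,6] allow the demand to vanish. Larsen and Wøhlk [7] study deterministic demand in a real-time model. Yang et al. [8] give a multiple-offer strategy with a stated degradation of order $1/m^2$, measured against a known-price ratio that exceeds $1+\ln\theta$. To our knowledge, neither the optimal ratios under a floor nor a matching lower bound in $m$ was known.

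### 1.1. Our contributions

All results use the model and boundary conditions of Section 2.

**Algorithm design.** One strategy, BASEBID, serves both sides of the market. It combines the threat-based trading rule of [4], in the CR-Pursuit form of [3], with the virtual storages of [2] and the always-accepted bid of [1]. A virtual storage may trade more than its own size. The new ingredient is Lemma 2, which shows that monotone prices with constant volumes maximize the *average* use of the virtual storages.

**Competitive analysis.** Theorem 1 gives the exact known-price ratios, with lower bounds that hold for randomized algorithms and constant volumes. For example, at $n=18$ and $\theta=50$ the optimal ratio for ProfitMax is about $3.42$. The ratio without a floor is $4.91$, and treating the units separately gives $4.52$. Under a floor, Corollary 1 improves both ratios in (1) for every $m\ge2$. Theorem 2 shows that deterministic strategies with $m$ bids lose $\Theta(1/m^2)$, assuming $n\ge2$ and $\theta>n/(n-1)$ for the supply-side lower bound.

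**Impact of storage capacity.** For $\theta\ge8$, Theorem 3 locates the optimal known-price ratio for CostMin in an explicit interval of length less than $2$, even when an additive constant is allowed.

## 2. Problem formulation

### 2.1. System model

Prices are normalized so that $p(t)\in[1,\theta]$, with $\theta>1$. The *volume* $v(t)$ is the demand or supply in slot $t$. Quantities are normalized so that

$$v(t)\ge1\quad\text{for all }t,$$

and the capacity is a positive integer $n$. If the floor does not divide the capacity, our upper bounds apply after lowering the floor until it does. The storage level is $b(t)\in[0,n]$. As in the analysis of [1], there are no rate limits.

The participant knows $n$ and $\theta$, but not the horizon $T$. In slot $t$ it sees $v(t)$, submits its bids, and then sees $p(t)$. A buying bid is accepted if its price is at least $p(t)$, and a selling bid if its price is at most $p(t)$. The total accepted quantity $x(t)\ge0$ trades at $p(t)$. A *known-price algorithm* instead sees $p(t)$ before choosing $x(t)$.

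### 2.2. Cost minimization problem

Here $b(t)=b(t-1)+x(t)-v(t)$ and $b(0)=n$. The cost, both online and offline, is

$$\sum_t p(t)x(t)+\theta\,(n-b(T)).$$

An algorithm is $c$-competitive if its cost is at most $c$ times the offline optimum on every input. For randomized algorithms we use the expected cost.

The definition in [1,2] has no terminal charge and allows an additive constant. Our upper bounds hold under that definition too, from any initial level. Missing initial stock can be added to the always-accepted bid of the first slot, and our offline optimum exceeds theirs by at most $\theta n$.

### 2.3. Profit maximization problem

Here $b(t)=b(t-1)+v(t)-x(t)$ and $b(0)=0$. The profit is $\sum_tp(t)x(t)$. An algorithm is $c$-competitive if $c$ times its (expected) profit is at least the offline optimum on every input.

### 2.4. Tackling both online problems

For ProfitMax, let $r(t)=b(t)$ and $y(t)=p(t)$. For CostMin, let $r(t)=n-b(t)$ and $y(t)=\theta-p(t)$. We call $y(t)$ the *value* of slot $t$. In both problems

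$$r(0)=0,\qquad r(t)=r(t-1)+v(t)-x(t)\in[0,n],$$

and a bid is accepted when $y(t)$ is at least a chosen threshold.

Let $V(t)=\sum_{\tau\le t}v(\tau)$, $V=V(T)$ and $G=\sum_ty(t)x(t)$, and let $G^*$ be the offline maximum of $G$. The profit is $G$ and the cost is $\theta V-G$. Hence, being $c$-competitive is equivalent to

$$\kappa G\ge G^*-aV\quad\text{on every input},\tag{2}$$

with the parameters in Table 1.

**Table 1.** Parameters for a target ratio $c$.

| | $\kappa$ | $a$ | $\ell$ | $h$ | $s=a/\ell$ |
|---|---|---|---|---|---|
| CostMin, $1<c<\theta$ | $1/c$ | $\theta-\theta/c$ | $\theta-\theta/c$ | $\theta-1$ | $1$ |
| ProfitMax | $c$ | $0$ | $1$ | $\theta$ | $0$ |

Put $L=\ln(h/\ell)$. The *level* of slot $t$ is $z(t)=\ln\max\{1,y(t)/\ell\}\in[0,L]$.

Let $w_i=\min\{i,n\}$. For $0\le z_1\le\dots\le z_M\le L$, define

$$F_M(z)=\sum_{i=1}^M(1-se^{-z_i})+\sum_{i=1}^{M-1}w_i(1-e^{z_i-z_{i+1}}),\qquad R_n(s,L)=\sup_{M\ge1,\;z}\frac{F_M(z)}M.$$

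For each $M$ this is a concave maximization. We write $R$ when the arguments are clear.

**Lemma 1.** *The supremum $R$ is attained. Only finitely many $M$ attain it, all of them at least $2$, and the other $M$ fall short by a fixed positive gap. Moreover, $R$ is continuous in $L$, $R<1-s+L$, and $R\to1-s+L$ as $n\to\infty$.*

**Proof.** We have $F_M/M\le1-se^{-L}+nL/M$ and $F_1\le1-se^{-L}$. On the other hand,

$$F_2(L/2,L)-2(1-se^{-L})=(1-e^{-L/2})(1-se^{-L/2})>0.$$

With compactness, this proves the first two sentences.

Next, $F_M$ is the sum over $i$ of

$$1-se^{-z_i}+\sum_{k=i}^{\min\{i+n,M\}-1}(1-e^{z_k-z_{k+1}}).$$

Each such term is less than $1-s+L$, since $1-e^{-\delta}<\delta$ for $\delta>0$. It falls by at most $L-L'$ when the levels are truncated at $L'<L$, which gives continuity. For the limit, take $M=n+1$ and let the levels stay at $0$ until the last $k$ increments, each equal to $L/k$. Let $n\to\infty$ and then $k\to\infty$. □

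We can now define

$$\beta_n=R_n(0,\ln\theta),\qquad \alpha_n=\min\Big\{c\in(1,\theta):\ c\,R_n\Big(1,\ln\frac{\theta-1}{\theta-\theta/c}\Big)\le1\Big\}.\tag{3}$$

The product in (3) is continuous. It exceeds $1$ near $c=1$, as $M=2$ shows, and it is less than $1$ at $c=\alpha$. So $\alpha_n$ exists and makes the product equal to $1$.

Optimizing the increments of $z$ gives the more explicit form

$$\beta_n=1+\max_{M\ge2}\frac1M\sum_{i<M}(w_i-\nu_M)^+,\qquad\text{where}\quad\prod_{i<M}\max\{1,w_i/\nu_M\}=\theta.$$

## 3. Online bidding strategy design

### 3.1. The strategy BASEBID

**Virtual Storage.** We view the volume as a continuum of *units* $\zeta\in(0,V]$. Unit $\zeta$ is *born* in slot $t$ if $V(t-1)<\zeta\le V(t)$. It is *alive* in slot $t$ if $V(t-1)-n<\zeta\le V(t)$. The cumulative trade of any feasible schedule lies in $[V(t)-n,V(t)]$. Thus, if units are traded in order, each is traded only while alive.

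**Adaptive Reservation Value.** Each unit has a reservation value $\xi(\zeta)$, initially $a$. The target quantity in slot $t$ at value $y$ is

$$X_t(y)=\frac1\kappa\int_{\zeta\text{ alive in }t}\Big(1-\frac{\xi(\zeta)}y\Big)^+d\zeta,\qquad X_t(0)=0.$$

**Multiple-bid Strategy.** A grid $\ell=g_0<\dots<g_k=h$ divides $[\ell,h]$ into cells $[g_{i-1},g_i)$, the last of which also contains $h$. In each cell the strategy requests the target of the upper endpoint. This takes $k+1$ bids.

> **Algorithm 1.** BASEBID, for each slot $t$.
>
> 1. Set $\xi\leftarrow a$ for the units born in slot $t$.
> 2. Submit an always-accepted bid for $Q_0=[r(t-1)+v(t)-n]^+$.
> 3. For $i=1,\dots,k$, set $Q_i=\max\{Q_0,X_t(g_i)\}$ and bid for $Q_i-Q_{i-1}$ with threshold $g_{i-1}$.
> 4. Observe $y(t)$, and set $\xi\leftarrow\max\{\xi,y(t)\}$ for all alive units.

The known-price version trades $\max\{Q_0,X_t(y(t))\}$ and makes the same updates.

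### 3.2. Competitive analysis with known prices

**Theorem 1.** *In the model of Section 2, the optimal competitive ratio of known-price algorithms is $\alpha_n$ for CostMin and $\beta_n$ for ProfitMax. The known-price version of BASEBID attains both. No randomized algorithm does better, even if it knows that $v(t)\equiv1$.*

By Lemma 1, $\alpha_n<\alpha$ and $\beta_n<1+\ln\theta$. The two ratios tend to these values as $n\to\infty$, so the improvement comes from the floor and not from the boundary conditions. Also, $\beta_n<n+1$ however large $\theta$ is.

**Preliminary Notation.** Let $\psi(z)$ and $\varphi(z,z')$ be bounded functions of levels $z\le z'$, with $\varphi(z,z)=0$. The *record* of a unit is the highest level it has seen while alive. A unit scores $\psi(z(t))$ when it is born in slot $t$, and $\varphi(z,z')$ whenever its record rises from $z$ to $z'$. The *score* of an input is the integral of the scores of its units. Define

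$$\sigma=\sup_{M\ge1,\ z_1\le\dots\le z_M}\frac1M\Big[\sum_{i=1}^M\psi(z_i)+\sum_{i=1}^{M-1}w_i\varphi(z_i,z_{i+1})\Big].$$

**Lemma 2.** *Every input with all volumes at least $1$ has score at most $\sigma V$.*

**Proof.** For an input $I$ with total volume $V_I$, let $\Delta(I)$ be its score minus $\sigma V_I$.

*Step 1: ramps.* Call an input a *ramp* if its levels are nondecreasing and its volumes are at least $1$. The score of a ramp is

$$\sum_tv(t)\psi(z(t))+\sum_{t<T}\min\{V(t),n\}\,\varphi(z(t),z(t+1)).\tag{4}$$

If the volumes are integers, split each slot into unit slots of the same level. This preserves (4), so $\Delta\le0$. For real volumes, replace every $V(t)$ by $\lfloor V(t)+U\rfloor$, using one uniform variable $U\in[0,1)$. The new volumes are positive integers. Since $n$ is an integer, both $V(t)$ and $\min\{V(t),n\}$ are preserved in expectation. Hence $\Delta\le0$ for every ramp.

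*Step 2: splitting into blocks.* Call an input a *block* if its last level is a highest one. Any input splits into consecutive blocks $I_1,\dots,I_k$ with last levels $z_1>\dots>z_k$: cut after the last occurrence of the maximum, and repeat. A unit born in $I_j$ that outlives $I_j$ has record $z_j$, so it scores nothing in later blocks. Within $I_j$ it scores as if $I_j$ were the whole input. Therefore $\Delta$ of the input equals $\sum_j\Delta(I_j)$.

*Step 3: replacing a block by a ramp.* We claim that for every block $I$ there is a ramp $I'$ with the same last level such that

$$\min\{V_{I'},n\}=\min\{V_I,n\},\qquad\Delta(I)\le\Delta(I').$$

With Steps 1 and 2, this proves the lemma. We use induction on the number of slots. A single slot is already a ramp.

Otherwise, let the last slot have volume $v$ and level $z$. Split the preceding slots into $I_1,\dots,I_k$ as in Step 2. Let $f_j$ be the mass of units born in $I_j$ and alive in the last slot, and let $n_j=\min\{V_{I_j},n\}$. Then

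$$f_j\le n_j\le f:=\sum_if_i=\min\{V_I-v,n\},$$

and

$$\Delta(I)=\sum_j\big[\Delta(I_j)+f_j\varphi(z_j,z)\big]+v(\psi(z)-\sigma).$$

By induction and Step 1, $\Delta(I_j)\le\Delta(I_j')\le0$, and so $\Delta(I_j)\le(f_j/n_j)\Delta(I_j')$. Choose $j$ to maximize $\Delta(I_j')/n_j+\varphi(z_j,z)$. We obtain

$$\Delta(I)\le\frac f{n_j}\Delta(I_j')+f\varphi(z_j,z)+v(\psi(z)-\sigma).\tag{5}$$

Multiply all volumes of $I_j'$ by $f/n_j\ge1$. If this factor exceeds $1$, then $n_j<n$, so the total volume changes from $n_j$ to $f\le n$. In that range (4) is linear in the volumes. In either case, $\Delta$ is multiplied by $f/n_j$, and the new total volume, capped at $n$, equals $f$.

Now append the last slot of $I$. The result is a ramp whose $\Delta$ is the right side of (5). Its capped volume is $\min\{f+v,n\}=\min\{V_I,n\}$. □

From now on, let $\omega(z)=\ln(g_i/g_{i-1})$ for the cell containing $\ell e^z$, with $\omega\equiv0$ for the known-price version. We use

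$$\psi(z)=1-se^{-z}+(n+1)\omega(z),\qquad\varphi(z,z')=1-e^{z-z'}.\tag{6}$$

In particular, $\sigma=R$ for the known-price version.

**Lemma 3.** *If $\kappa\ge\sigma$, then BASEBID is feasible, and its final reservation values satisfy*

$$\kappa G\ge\int_0^V(\xi(\zeta)-a)\,d\zeta\ge G^*-aV.$$

**Proof.** Write $x(t)=\max\{Q_0,\widehat X_t\}$, where $\widehat X_t$ is the requested target, taken to be $0$ if $y(t)<\ell$. Then $\widehat X_t\ge X_t(y(t))$. Line 4 increases $\int\xi$ by exactly $\kappa y(t)X_t(y(t))$, which gives the first inequality. The second holds because the offline optimum trades each unit only while it is alive, hence at a value of at most $\xi(\zeta)$.

For feasibility, consider the integrand of $X_t(y(t))$. For a newborn unit it is $1-se^{-z(t)}$. For an older unit with record $z$ it is $(1-e^{z-z(t)})^+$. The integrand is $1$-Lipschitz in $\ln y$, and the alive mass is at most $n+v(t)\le(n+1)v(t)$. Thus $\kappa\widehat X_t$ is at most the score earned in slot $t$ under (6).

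The quantity $Q_0$ ensures $r(t)\le n$. To show $r(t)\ge0$, let $t_0\le t$ be the last slot with $x(t_0)>\widehat X_{t_0}$. If there is none, Lemma 2 gives $\sum_{\tau\le t}x(\tau)\le V(t)$, as required.

Otherwise $r(t_0)=n$. Replace slots $1,\dots,t_0$ by one slot of volume $n$ and level $0$. The units alive after $t_0$ keep their remaining lifetimes, and their records can only fall. So the score of each later slot can only rise. The new first slot has a nonnegative score, and Lemma 2 gives

$$\sum_{t_0<\tau\le t}x(\tau)\le n+V(t)-V(t_0).$$

This says that $r(t)\ge0$. □

**Lemma 4.** *If a randomized known-price algorithm satisfies (2) in expectation on all inputs with unit volumes, then $\kappa\ge R$.*

**Proof.** Fix $z_1\le\dots\le z_M$. Present the values $y_i=\ell e^{z_i}$ with unit volumes, and let $x_i$ be the expected trades. Put

$$S_i=1-\frac a{y_i}+w_{i-1}\Big(1-\frac{y_{i-1}}{y_i}\Big),\qquad E_t=\sum_{i\le t}y_i(\kappa x_i-S_i),$$

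where the term with $w_0=0$ is absent. Note that $\sum_iS_i=F_M(z)$.

If the input ends after slot $t$, trading every unit in its last alive slot shows that $G^*-at\ge\sum_{i\le t}y_iS_i$. Since the horizon is unknown, (2) forces $E_t\ge0$ for every $t$. Using $\sum_ix_i\le M$ and summation by parts,

$$\kappa M-F_M(z)\ge\sum_{i=1}^M(\kappa x_i-S_i)=\sum_{t<M}E_t\Big(\frac1{y_t}-\frac1{y_{t+1}}\Big)+\frac{E_M}{y_M}.\tag{7}$$

The right side is nonnegative. □

Lemmas 3 and 4 show that (2) is achievable exactly when $\kappa\ge R$. With Table 1 and (3), this proves Theorem 1.

The price-rounding argument of [1] now gives explicit bounds for every $m$.

**Corollary 1.** *In the model of Section 2, there are deterministic $m$-bid strategies with ratios $\alpha_n(\theta/\alpha_n)^{1/m}$ for CostMin and $\beta_n\theta^{1/m}$ for ProfitMax. For every $m\ge2$, these are strictly smaller than the ratios in (1).*

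**Proof.** We run the known-price version on prices rounded to $m$ values. Its trade is monotone in the price, so $m$ bids implement it.

For ProfitMax, round down to $\{\theta^{i/m}:0\le i<m\}$. The true profit is at least the rounded profit, and rounding reduces the optimum by a factor of at most $\theta^{1/m}$.

For CostMin, let $\rho=(\theta/\alpha_n)^{1/m}$ and round up to $\hat p\in\{\rho,\dots,\rho^{m-1},\theta\}$. Then $\min\{\hat p,\theta/\alpha_n\}\le\rho p$. By the first inequality of Lemma 3, the cost is at most $\alpha_n\int(\theta-\xi)$. For each unit, $\theta-\xi$ is at most $\rho$ times the lowest true price in its lifetime. The integral of these lowest prices is at most the optimal cost. □

### 3.3. Competitive analysis with $m$ bids

Let $\alpha_{n,m}$ and $\beta_{n,m}$ be the infima of the competitive ratios of deterministic $m$-bid strategies for CostMin and ProfitMax.

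**Theorem 2.** *In the model of Section 2, fix $n\ge1$ and $\theta>1$. There are constants $K_1,K_2>0$, depending on $n$ and $\theta$, such that for all $m\ge1$,*

$$K_1/m^2\le\alpha_{n,m}-\alpha_n\le K_2/m^2.$$

*The upper bound also holds for $\beta_{n,m}-\beta_n$. So does the lower bound, provided $n\ge2$ and $\theta>n/(n-1)$.*

The lower bound allows both bidding prices and quantities to depend on the entire history. The upper bound uses one fixed grid, concentrated near finitely many critical prices.

Throughout the proof we fix $a,\ell,h$ as in Table 1, at $c=\alpha_n$ or $c=\beta_n$. Then $R=1/\alpha_n$ or $R=\beta_n$, respectively.

**Lemma 5.** *There are a finite set $Z\subset[0,L]$ and $\eta>0$ such that, for all $M$ and $z$,*

$$R-F_M(z)/M\ge\eta\max_i\operatorname{dist}(z_i,Z)^2.$$

**Proof.** By the gap in Lemma 1, it suffices to treat the finitely many optimal $M$. If $s=1$, the Hessian of $F_M$ is at most $-e^{-L}I$. So $F_M$ has a unique maximizer $z^*$ and falls at least quadratically away from it.

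If $s=0$, then $F_M$ is a strongly concave function of the increments $\delta_i=z_{i+1}-z_i$. The optimal increments $\delta^*$ sum to $L$, so $z_1^*=0$. Also $z_1\le L-\sum_i\delta_i\le\|\delta-\delta^*\|_1$. Hence $\|z-z^*\|_\infty\le2\|\delta-\delta^*\|_1$, and the same conclusion follows.

Let $Z$ collect the coordinates of all these maximizers. □

**Lemma 6.** *For every $k\ge1$ there is a grid with at most $|Z|(4k+1)+2$ points for which $\sigma\le R+O(1/k^2)$.*

**Proof.** Let $\Lambda=\max\{L,2(n+1)/\eta\}$. For each $z^\circ\in Z$, take the levels

$$z^\circ\pm i\Lambda/k^2\quad(0\le i\le k),\qquad z^\circ\pm\Lambda/i\quad(1\le i\le k).$$

Keep those in $[0,L]$, add $0$ and $L$, and map each level $z$ to the grid point $\ell e^z$.

Gaps within distance $\Lambda/k$ of $z^\circ$ have length at most $\Lambda/k^2$. A gap between distances $\Lambda/(i+1)$ and $\Lambda/i$ has length at most $2\Lambda/(i+1)^2$. Thus

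$$\omega(z)\le\Lambda/k^2+2\operatorname{dist}(z,Z)^2/\Lambda.$$

By (6) and Lemma 5, $\sigma\le R+(n+1)\Lambda/k^2$. □

For the lower bound, we need a worst-case input in which one price can move at only second-order cost to the adversary.

**Lemma 7.** *Under the assumptions of the lower bound in Theorem 2, a maximizer $(M,z^*)$ has an index $j<M$ with $z^*_{j-1}<z^*_j<z^*_{j+1}$, where $z_0^*=0$. For ProfitMax, one can take $j\ge2$.*

**Proof.** In both cases $M\ge2$ and $z_M^*=L$.

Let $s=1$. If some level were zero, let $i$ be the last index with $z_i^*=0$. Then

$$\partial F_M/\partial z_i=1+w_{i-1}-w_ie^{-z^*_{i+1}}>0,$$

contradicting optimality. So all levels are positive. The terms involving $z_1$ are $-e^{-z_1}-e^{z_1-z_2}$, so $z_1^*=z_2^*/2$. Take $j=1$.

Let $s=0$. If $M\le n$, prepending a copy of $z_1^*$ raises each normalized weight from $i/M$ to $(i+1)/(M+1)$. Hence $M\ge n+1\ge3$. The optimal increments are $\delta_i=\ln\max\{1,w_i/\nu_M\}$, which are nondecreasing in $i$. If $\delta_{M-2}=0$, then $\nu_M\ge n-1$ and only the last increment is positive. This would give $\theta=n/\nu_M\le n/(n-1)$. So the last two increments are positive, and we take $j=M-1$. □

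**Lemma 8.** *Under the same assumptions, if a deterministic $m$-bid strategy is $(\alpha_n+\varepsilon)$-competitive, or $(\beta_n+\varepsilon)$-competitive, then $\varepsilon=\Omega(1/m^2)$.*

**Proof.** Theorem 1 gives $\varepsilon\ge0$. Since $0\le G\le G^*\le\theta V$, in either problem the strategy satisfies

$$RG\ge G^*-aV-\varepsilon\theta V.$$

Take $M,z^*,j$ from Lemma 7, and put $y_i^*=\ell e^{z_i^*}$. Use the notation of Lemma 4 with $\kappa=R$. On every ramp of $M$ unit slots we then have $E_t\ge-\varepsilon\theta M$ for all $t$.

Present $y_1^*,\dots,y_M^*$, but replace $y_j^*$ by $y\in[y_j^*,y_j^*+\delta]$, where $\delta\le\delta_0:=(y_{j+1}^*-y_j^*)/2$. All implicit constants below depend only on $n$ and $\theta$.

Since $\partial F_M/\partial z_j=0$ at $z^*$, the left side of (7) is $O(\delta^2)$. On the right side, the coefficients are nonnegative and sum to at most $1/\ell$. The coefficient of $E_j$ is bounded away from zero. Therefore

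$$|E_j(y)|=O(\delta^2+\varepsilon).\tag{8}$$

Let $A=a+w_{j-1}y_{j-1}^*$. This is positive, because $a>0$ for CostMin and $j\ge2$ for ProfitMax. The definition of $E_j$ gives

$$R\,x_j(y)=1+w_{j-1}-\frac{A+E_{j-1}}y+\frac{E_j(y)}y.\tag{9}$$

If $\varepsilon\theta M>A/2$, the lemma holds trivially. So assume otherwise, which gives $A+E_{j-1}\ge A/2$.

Neither $E_{j-1}$ nor the bids of slot $j$ depend on $y$. In particular, $x_j(y)$ takes at most $m+1$ values. Among $m+2$ equally spaced points spanning $[y_j^*,y_j^*+\delta]$, two give the same trade. They are at least $\delta/(m+1)$ apart. Subtracting (9) at these points and using (8) yields

$$\frac\delta{m+1}\le K(\delta^2+\varepsilon)$$

for a constant $K$, which we may take to be at least $1/\delta_0$. The choice $\delta=1/(2K(m+1))$ gives $\varepsilon\ge\delta^2$. □

Lemma 8 is the lower bound of Theorem 2. For the upper bound, take the grid of Lemma 6 with $k=\Theta(m)$, and run BASEBID with $\kappa=R+\varepsilon$, where $\varepsilon=(n+1)\Lambda/k^2$. By Lemma 3, the ratio for ProfitMax is at most $\beta_n+\varepsilon$. For CostMin, Lemma 3 gives $G/\alpha_n\ge G^*-aV-\varepsilon\theta V$. The optimal cost is at least $V$, so

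$$\theta V-G\le\alpha_n(\theta V-G^*)+\alpha_n\varepsilon\theta V\le\alpha_n(1+\varepsilon\theta)(\theta V-G^*).$$

For the finitely many $m$ too small for such a grid, trading $v(t)$ in every slot has ratio at most $\theta$. This completes the proof of Theorem 2.

## 4. Impact of storage capacity

We now make $\alpha_n$ explicit and show that an additive constant cannot improve its leading term. Let $\mathcal L_n=\sum_{k=0}^n\binom nk/k!$ be the $n$th Laguerre polynomial evaluated at $-1$, and put

$$\lambda_n=\frac{n\,\mathcal L_{n-1}}{2(n+1)\,\mathcal L_n}.$$

**Theorem 3.** *Let $n\ge1$ and $\theta\ge8$. Then $\alpha_n\le\sqrt{\lambda_n\theta}+1$. Conversely, suppose a randomized known-price algorithm for CostMin has expected cost at most $c\cdot\mathrm{OPT}+\mathrm{const}$ on all inputs with $v(t)\equiv1$. Then $c\ge\sqrt{\lambda_n(\theta-1)}-\frac12$.*

**Table 2.** The coefficient of $\sqrt\theta$ in the optimal ratio.

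| $n$ | 1 | 2 | 3 | 18 | no floor |
|---|---|---|---|---|---|
| $\lambda_n$ | $1/8$ | $4/21$ | $63/272$ | $0.380$ | $1/2$ |
| $\sqrt{\lambda_n}$ | $0.354$ | $0.436$ | $0.481$ | $0.616$ | $0.707$ |

**Preliminary Notation.** Let $N=n+1$, and define

$$C_1=1,\qquad C_{i+1}=1+\frac{iC_i}{i+C_i},\qquad C=C_N,\qquad\gamma=C/N.$$

We use three facts about this sequence.

- The Laguerre recurrence $i\mathcal L_i=2i\mathcal L_{i-1}-(i-1)\mathcal L_{i-2}$ gives $i+1-C_{i+1}=i\mathcal L_{i-1}/\mathcal L_i$ by induction. Hence $\gamma=1-2\lambda_n$.
- Induction gives $C_i\ge\sqrt i$. So $C_{i+1}-C_i=1-C_i^2/(i+C_i)\le C_i/i$, and $C_i/i$ is nonincreasing. In particular, $C_i\le i$ and $\lambda_n\ge1/8$.
- The recursion is increasing in $i$ and $C_i$, so $C_i$ is increasing. Thus $C-1\le nC/(n+C)$, which rearranges to $(C-1)^2\le N-C$.

For $1\ge q_1\ge\dots\ge q_M\ge0$, let $\chi(q)=q^2+2q$ and

$$H_M=\sum_{i=1}^M(1-q_i)^2+\sum_{i=1}^{M-1}w_i(q_i-q_{i+1})^2+\sum_{i=N}^{M-1}\chi(q_i).$$

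**Lemma 9.** *$H_M+\min\{M,N\}\chi(q_M)\ge\gamma M$.*

**Proof.** For $M\le N$, induction using $\min_u[C_iu^2+i(u'-u)^2]=\frac{iC_i}{i+C_i}u'^2$ gives

$$H_M\ge C_M(1-q_M)^2.\tag{10}$$

This holds for all real $q$, with equality when $1-q_i=\frac i{i+C_i}(1-q_{i+1})$ for every $i<M$. Since $\gamma M\le C_M\le M$, the lemma follows for $M\le N$.

For $M\ge N$, it suffices to show $H_M\ge\gamma(M-N)+C(1-q_M)^2$. The case $M=N$ is (10). For the induction step, put $q=q_{M+1}$, $u=1-q$ and $\delta=q_M-q$. Then $\chi(q_M)\ge\delta^2+2\delta u+2q$, and so

$$\begin{aligned}
H_{M+1}-H_M+C(1-q_M)^2-Cu^2
&\ge(C+N)\delta^2-2(C-1)u\delta+u^2+2q\\
&\ge\Big(1-\frac{(C-1)^2}{C+N}\Big)u^2+2q\\
&\ge\gamma u^2+2q\ \ge\ \gamma.\qquad\square
\end{aligned}$$

**Proof of Theorem 3.** *Upper bound.* Let $c=1+\sqrt{\lambda_n\theta}\ge2$. We may assume $c<\theta$. With the parameters of Table 1, put

$$P=h-\ell=\frac\theta c-1,\qquad\tau=\frac P\ell=\frac{\theta-c}{\theta(c-1)}\le1.$$

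Write the values of a ramp with unit volumes as $y_i=h-Pq_i$. The total score with $\omega\equiv0$ is $F_M$. A unit born in slot $i$ moves through $1,q_i,q_{i+1},\dots,\bar q$, where $\bar q=q_{\min\{i+n,M\}}$. A move from $q$ to $q'$ scores

$$\frac{P(q-q')}{h-Pq'}\le\frac Ph(q-q')(1+\tau q').$$

Summed over the moves, $\sum q'(q-q')=\frac12\big(1-\bar q^2-\sum(q-q')^2\big)$. Since $\tau\le1$, the unit scores at most

$$\frac Ph\Big[1+\frac\tau2\Big(1-\sum(q-q')^2-\chi(\bar q)\Big)\Big].$$

The total of $\sum(q-q')^2+\chi(\bar q)$ over all units is the left side in Lemma 9. Hence

$$cR\le\frac{\theta-c}{\theta-1}(1+\tau\lambda_n).$$

Finally, $\lambda_n(\theta-c)^2\le\theta(c-1)^2$ gives $\tau\lambda_n\le(c-1)/(\theta-c)$. So $cR\le1$, and $\alpha_n\le c$.

*Lower bound.* We repeat a martingale construction of the kind used for prophet inequalities with dependent variables [9]. Let $q_1>\dots>q_N=0$ give equality in (10), and put

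$$\Sigma_1=\sum_{i\le n}q_i,\qquad\Sigma_2=\sum_{i\le n}i\,q_i(q_i-q_{i+1}).$$

Then $C=H_N=N-2\Sigma_1+2\Sigma_2$. By (10), scaling $q$ cannot decrease this expression, so $\Sigma_1=2\Sigma_2$. It follows that $\Sigma_1=2\lambda_nN$ and $\Sigma_2=\lambda_nN$.

Set

$$\mu=\sqrt{\lambda_n(\theta-1)},\qquad\pi_i=1+q_i/\mu,\qquad p_i=\theta-(\theta-1)/\pi_i,$$

so that $p_N=1$. A *cycle* starts with the price $p_1$. After $p_i$, for $i\le n$, it continues to $p_{i+1}$ with probability $\pi_{i+1}/\pi_i$. Otherwise a *spike* occurs: $n$ slots of price $\theta$, followed by one of price $1$. The cycle ends at its first slot of price $1$. Frozen when it first hits $1$ or $\theta$, the price is a martingale.

The input consists of many independent cycles, followed by $n$ slots of price $1$. We compute expectations per cycle, all multiplied by $\pi_1$. The length contributes

$$D=\pi_1N+\sum_{i\le n}i(\pi_i-\pi_{i+1})=\pi_1N+\Sigma_1/\mu\le N(1+2/\mu).$$

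The units born in a slot of price $p_i$ must be bought in that slot or the next $n$ slots. Throughout this window, the price is at least the frozen martingale. The fractions bought depend only on the history and sum to one. By optional stopping, their expected cost is at least $p_i$. All other units cost at least $1$. So the online cost is at least

$$D+\sum_{i\le n}\pi_i(p_i-1)=D+(\theta-1)\Sigma_1/\mu=D+2\mu N.$$

Offline, if the spike follows $p_i$, buy the units born in the first $i$ slots of the cycle at $p_i$. Buy all other units of the cycle at its final price $1$. Every unit is bought while alive, so this is feasible. Since $p_i-1\le(\theta-1)q_i/\mu$, the offline cost is at most

$$D+\sum_{i\le n}i(\pi_i-\pi_{i+1})(p_i-1)\le D+(\theta-1)\Sigma_2/\mu^2=D+N.$$

As the number of cycles grows, the additive constant and the final $n$ slots become negligible, as do the initial level and any terminal charge. Since $\mu>1/2$,

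$$c\ge\frac{D+2\mu N}{D+N}\ge\frac{2\mu^2+\mu+2}{2\mu+2}>\mu-\frac12.\qquad\square$$

## 5. Concluding remarks

A floor on demand or supply lowers the optimal ratios of both problems in [1]. We determined the new known-price ratios exactly. Under the assumptions of Theorem 2, the best deterministic bidding strategies approach them at the rate $1/m^2$.

The lower bounds in Theorems 1 and 2 use our boundary conditions and allow no additive constant. With an additive constant, Theorem 3 determines the known-price ratio for CostMin to within $2$ for $\theta\ge8$, but we do not obtain its exact value. The sharp constant in Theorem 2 and the effect of rate limits under a floor also remain open.
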